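# The Price of the Robust Horizon in Multistage Nonlinear Model Predictive Control: Sharp Bounds on the Practical Stability Offset

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistage nonlinear model predictive control (NMPC) usually stops branching its scenario tree after a robust horizon $N_r$ and freezes the uncertain parameters for the rest of the prediction horizon $N$. Thombre, Yu, Jäschke and Biegler bound the resulting offset in input-to-state practical stability (ISpS) by a multiple of the uncertainty range $\Delta$, without tracking the dependence on the horizons. We determine the worst-case order of this offset in the scenario-averaged Lyapunov inequality. We consider soft-constrained problems with a common equilibrium, a quadratic lower bound on the stage cost, nominal descent, and optimal costs that are Lipschitz uniformly in the horizons. For $N\ge 2N_r$ and $\Delta\le1$, the order is $\min\{N\Delta,\sqrt\Delta,1/N_r\}$, so no bound linear in $\Delta$ holds uniformly in $N$. Returning the parameters to their nominal values after the robust horizon improves the order to $\min\{\Delta,1/N_r\}$, and no other continuation without branching has a better worst-case order. The lower bounds use convex problems with constraints active at the setpoint and at most $N_r+2$ states. In these problems the controller stays away from the setpoint forever, for every realization of the uncertainty. A scalar case study is solved exactly for all horizons.

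Keywords: *Multistage Model Predictive Control, Robust Horizon, Practical Stability, Lower Bounds*

## 1. Introduction

A robust predictive controller can reduce conservatism by planning for the feedback that it will receive later. Scenario trees model this feedback by giving each history of the uncertainty its own control input [9]. In multistage NMPC [3], the tree is kept small by branching only during the first $N_r$ stages. Each scenario then holds its last parameter value until stage $N$. Very short robust horizons often work well in applications [11].

The stability results in [4, 5] concern fully branched trees. Thombre et al. [13], in developing sensitivity-assisted multistage NMPC (samNMPC), treat $N_r<N$ by softening the state constraints and comparing the multistage problem with the nominal one. Their Lyapunov inequality [13, Eq. (48)] has an offset $c_d=2L_K\Delta$, where $L_K$ is a Lipschitz constant of a problem with fixed horizons. They note that this offset may be conservative. Mdoe et al. [6] use a similar comparison for adaptive horizons. For linear plants, stability can also be obtained by using tubes beyond the robust horizon [12].

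Quantitative results are available for smooth problems without active inequality constraints. Shin et al. [10] show that the regret of linear-quadratic stochastic MPC decays exponentially with the depth of the tree. Messerer et al. [7] show that nominal MPC is suboptimal only to fourth order in the uncertainty. To our knowledge, the joint dependence of $c_d$ on $\Delta$, $N_r$ and $N$ has not been determined for the soft-constrained formulation.

In this study we determine that dependence under the assumptions of Section 3.1. For stage costs bounded below by $\mu|x|^p$, $p\ge2$, and for $N\ge2N_r$ and $\Delta\le1$, the worst-case orders are as follows.

| Parameters after the robust horizon | Worst-case offset |
|---|---|
| Frozen, as in [3, 13] | $\Theta(\min\{N\Delta,\ \Delta^{1/p},\ N_r^{-1/(p-1)}\})$ |
| Nominal | $\Theta(\min\{\Delta,\ N_r^{-1/(p-1)}\})$ |
| Any continuation without branching | $\Omega(\min\{\Delta,\ N_r^{-1/(p-1)}\})$ |

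These results are consistent with [13] for fixed horizons. They show that its linear estimate becomes a square-root estimate when $p=2$ and the prediction horizon is long. They also show that a truncated tree cannot guarantee an offset below $\Delta/2$, for $p=2$, unless $N_r>1/(2\Delta)$.

The mechanism is postponement. The controller predicts that after $N_r$ steps it will know all future parameter values, and it pays a little to wait for this knowledge. At the next sampling time it makes the same prediction. Optimism about future information is familiar from the QMDP approximation [2], and indefinite waiting was exhibited for economic MPC by Müller and Grüne [8]. Our contribution is to find the exact order of this effect for the robust horizon.

Section 2 states the formulation, Section 3 proves the upper bounds, and Section 4 constructs matching examples. Section 5 presents the case study and Section 6 concludes.

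## 2. Background development

### 2.1. Multistage NMPC with soft constraints

Consider the plant

$$x_{k+1}=f(x_k,u_k,d_k),\qquad x_k\in\mathcal X,\quad u_k\in\mathbb U,\quad d_k\in\mathbb D. \tag{1}$$

The sets are compact, $\mathcal X$ and $\mathbb U$ contain the origin, and $f$ maps $\mathcal X\times\mathbb U\times\mathbb D$ into $\mathcal X$. Process constraints $g(z,v)\le0$ are softened. After the slacks are eliminated, the stage cost is

$$\ell(z,v)=\varphi(z,v)+M\sum_i\max\{0,g_i(z,v)\}.$$

The terminal cost, including its penalty, is $\psi$. The functions $f$, $\ell$ and $\psi$ are continuous, and the costs do not depend on $d$.

Let $\mathbb M\subset\mathbb D$ be a finite set that contains the nominal value $d^0$ and carries probabilities $\omega_d>0$. Put $\Delta=\max_{d,d'\in\mathbb M}|d-d'|$. A scenario $c=(d^c_0,\dots,d^c_{N_r-1})\in\mathbb M^{N_r}$ has the product probability $\omega_c$. A *continuation* assigns to each scenario values $d_l^c\in\mathbb D$ for $N_r\le l<N$. The *frozen* continuation is $d^c_l=d^c_{N_r-1}$, and the *nominal* continuation is $d_l^c=d^0$.

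At state $x$ the controller solves

$$\begin{aligned}
\min\quad&\sum_c\omega_c\Big(\psi(z_N^c)+\sum_{l=0}^{N-1}\ell(z_l^c,v_l^c)\Big)\\
\text{s.t.}\quad&z_{l+1}^c=f(z_l^c,v_l^c,d_l^c),\quad z_0^c=x,\quad v_l^c\in\mathbb U,\\
&v_l^c=v_l^{c'}\quad\text{if }c,c'\text{ share their tree node at stage }l.
\end{aligned}\tag{2}$$

It applies the first input $h(x)$ of a global minimizer. For $N_r=0$ there is a single scenario, and a constant continuation gives standard NMPC. We write

$$n=N_r,\qquad t=N-N_r.$$

### 2.2. Dynamic programming

For continuous $G:\mathcal X\to\mathbb R$, define

$$(TG)(z)=\min_{v\in\mathbb U}\Big[\ell(z,v)+\sum_d\omega_dG(f(z,v,d))\Big],\qquad
(T_dG)(z)=\min_{v\in\mathbb U}\big[\ell(z,v)+G(f(z,v,d))\big].$$

These operators are monotone and commute with the addition of constants. They are therefore nonexpansive in the supremum norm $\|\cdot\|$ on $\mathcal X$.

The optimal cost of the fully branched tree of depth $j$ is $F_j=T^j\psi$. That of standard NMPC with a known constant parameter $d$ is $H_j^d=T_d^j\psi$. We write $H^0_j$ when $d=d^0$.

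## 3. Stability properties

### 3.1. Preliminaries

Fix a norm $|\cdot|$ on the state space and constants $L,\mu>0$ and $p\ge2$. The controllers studied below have $1\le N_r\le N$, $N\ge2$ and $0<\Delta\le1$. The letter $C$ denotes constants that depend only on $(L,\mu,p)$.

**Assumption 1.**

- *(Common equilibrium)* $f(0,0,d)=0$ for all $d$, and $\ell(0,0)=\psi(0)=0$.
- *(Growth)* $\ell(z,v)\ge\mu|z|^p$ and $\psi\ge0$.
- *(Lipschitz continuity)* $|f(z,v,d)-f(z,v,d')|\le|d-d'|$. The optimal cost of (2) is $L$-Lipschitz in $x$ for all choices of horizons $0\le N_r\le N$ and all fixed continuations with values in $\mathbb M$.
- *(Nominal descent)* $H^0_{t+1}\le H^0_t$ on $\mathcal X$.

These are horizon-uniform versions of the ingredients of [13, Section 4]. The unit Lipschitz constant in $d$ is a choice of scale. The condition on optimal costs holds, for example, if $f$ contracts $z$ by a factor $\theta<1$, $\ell$ is $(1-\theta)L$-Lipschitz in $z$, and $\psi$ is $L$-Lipschitz. To see this, apply the same inputs from two initial states. Nominal descent holds if optimal nominal trajectories of length $t$ end in a region where $\psi$ is a control Lyapunov function.

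A stronger terminal condition gives a refinement when $N_r$ is close to $N$.

**Assumption 2.** *For each $z\in\mathcal X$ there is $v\in\mathbb U$ with $\ell(z,v)+\psi(f(z,v,d))\le\psi(z)$ for all $d\in\mathbb M$.*

By monotonicity, Assumption 2 implies nominal descent and $F_{j+1}\le F_j$ for all $j$.

**Definition 1.** *(Convex problem) Problem (2) is convex if $\mathcal X$, $\mathbb U$, $\ell$ and $\psi$ are convex, $f$ is affine in $(z,v)$ for fixed $d$ and affine in $d$ for fixed $(z,v)$, and $\sum_d\omega_dd=d^0$.*

**Definition 2.** *(Offset) The law $h$ has offset at most $c_d\ge0$ if there is an $L$-Lipschitz function $V$ with $\mu|x|^p\le V(x)\le L|x|$ such that*

$$\sum_d\omega_dV(f(x,h(x),d))-V(x)\le-\ell(x,h(x))+c_d\qquad\forall x\in\mathcal X. \tag{3}$$

If the $d_k$ are drawn independently from $\omega$, summing (3) bounds the long-run average expected stage cost by $c_d$. For an arbitrary realization $\hat d\in\mathbb D$, Lipschitz continuity turns (3) into

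$$V(f(x,h(x),\hat d))-V(x)\le-\ell(x,h(x))+L|\hat d-d^0|+(c_d+L\Delta). \tag{4}$$

This is an ISpS inequality of the form used in [13, Eq. (48)]. For convex problems, the functions $V$ constructed below are convex. Jensen's inequality then gives $V(f(x,u,d^0))\le\sum_d\omega_dV(f(x,u,d))$, so the term $L\Delta$ can be omitted from (4).

**Definition 3.** *(Spurious equilibrium) A state $\bar x\ne0$ is a spurious equilibrium if $f(\bar x,h(\bar x),d)=\bar x$ for all $d\in\mathbb D$.*

At such a state the left sides of (3) and (4) vanish. The constant term in either inequality must then be at least $\ell(\bar x,h(\bar x))$, whichever function $V$ is used.

### 3.2. ISpS with frozen parameters

Call a continuous function $G\ge0$ *admissible* if $(T^iG)(z)\le L|z|$ for all $i\ge0$ and $z\in\mathcal X$. Under Assumption 1, each optimal cost of (2) with a fixed continuation in $\mathbb M$ is admissible. Indeed, its images under $T^i$ are again such optimal costs, so they are $L$-Lipschitz and vanish at the origin.

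The first lemma uses the familiar observation that a long optimal trajectory must pass close to the setpoint (compare [1]).

**Lemma 1.** *Suppose Assumption 1 holds. For admissible $G,G'$ and $j\ge1$,*

$$\|T^jG-T^jG'\|\le\eta(j):=L\Big(\frac{pL}{(p-1)\mu j}\Big)^{1/(p-1)}.$$

Proof. Fix $x$, and let $z_0=x,z_1,\dots,z_j$ be an optimal random trajectory for $(T^jG)(x)$. Put

$$a_l=\mathbb E\,(T^{j-l}G)(z_l),\qquad b_l=\mathbb E|z_l|,\qquad\beta=\min_{l<j}b_l.$$

Then $0\le a_l\le Lb_l$, and Jensen's inequality gives $a_l-a_{l+1}\ge\mu b_l^p$.

Suppose $\beta>0$. On $[a_{l+1},a_l]$ we have $\max\{\beta,a/L\}\le b_l$. Each of these $j$ intervals therefore contributes at least one to the following integral:

$$j\le\int_0^\infty\frac{da}{\mu\max\{\beta,a/L\}^p}=\frac{pL\,\beta^{1-p}}{(p-1)\mu}.$$

Hence $L\beta\le\eta(j)$, which also holds if $\beta=0$.

Follow this trajectory up to a stage $l$ with $b_l=\beta$, and continue optimally for $G'$. This gives $(T^jG')(x)\le(T^jG)(x)-a_l+L\beta$. Exchanging $G$ and $G'$ completes the proof. ■

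**Lemma 2.** *Under Assumption 1, $\|H_i^d-F_i\|\le C\min\{i\Delta,\Delta^{1/p}\}$ for all $i\ge0$ and $d\in\mathbb M$.*

Proof. Lipschitz continuity gives $\|TH^d_k-H^d_{k+1}\|\le L\Delta$ for every $k$. By nonexpansiveness,

$$\|T^jH^d_{i-j}-H^d_i\|\le Lj\Delta,\qquad0\le j\le i. \tag{5}$$

Taking $j=i$ gives $\|H_i^d-F_i\|\le Li\Delta$.

Now let $j=\lceil\Delta^{-(p-1)/p}\rceil$, so that $j\Delta\le2\Delta^{1/p}$. If $i<j$, the bound just proved suffices. Otherwise apply Lemma 1 to $H^d_{i-j}$ and $F_{i-j}$. Together with (5), it gives

$$\|H_i^d-F_i\|\le Lj\Delta+\eta(j)\le(2L+\eta(1))\Delta^{1/p}.\qquad■$$

**Theorem 1.** *(Offset with frozen parameters) Under Assumption 1, the controller with the frozen continuation has offset at most*

$$C\min\{N\Delta,\ \Delta^{1/p},\ N_r^{-1/(p-1)}\}.$$

*If Assumption 2 also holds, its offset is at most $C\varepsilon$, where*

$$\varepsilon=\min\{(N-N_r)\Delta,\ \Delta^{1/p},\ N_r^{-1/(p-1)}\}. \tag{6}$$

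Proof. Let $Q(x,u)$ be the optimal cost of (2) with the first input fixed at $u$. Its fully branched counterpart is

$$Q^*(x,u)=\ell(x,u)+\sum_d\omega_dF_{N-1}(f(x,u,d)).$$

We first show that $|Q-Q^*|\le C\varepsilon$. Define

$$W(z)=\min_{v\in\mathbb U}\Big[\ell(z,v)+\sum_d\omega_dH_t^d(f(z,v,d))\Big].$$

This is the optimal cost for robust horizon one and prediction horizon $t+1$, so it is admissible. For $n=1$, $Q$ is the expression in brackets. For $n\ge2$,

$$Q(x,u)=\ell(x,u)+\sum_d\omega_d(T^{n-2}W)(f(x,u,d)),\qquad F_{N-1}=T^{n-2}F_{t+1}.$$

In both cases Lemma 2 and nonexpansiveness give $|Q-Q^*|\le C\min\{t\Delta,\Delta^{1/p}\}$. Since $\Delta\le1$, this proves the claim for $n\le2$. For $n\ge3$, Lemma 1 also gives $|Q-Q^*|\le\eta(n-2)\le Cn^{-1/(p-1)}$.

Since $h(x)$ minimizes $Q(x,\cdot)$, it follows that $Q^*(x,h(x))\le F_N(x)+C\varepsilon$. Thus (3) holds with $V=F_{N-1}$ and

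$$c_d=C\varepsilon+\rho,\qquad\rho=\max_{x\in\mathcal X}\big(F_N(x)-F_{N-1}(x)\big).$$

Under Assumption 2, $\rho=0$. Under Assumption 1 alone, $N-1\ge t$ implies $H^0_N\le H^0_{N-1}$, so Lemma 2 gives $\rho\le C\min\{N\Delta,\Delta^{1/p}\}$. Lemma 1, applied to $F_1$ and $F_0$, also gives $\rho\le\eta(N-1)\le Cn^{-1/(p-1)}$. ■

### 3.3. ISpS with nominal parameters

The nominal continuation produces a problem of the same size, but has a better guarantee.

**Theorem 2.** *(Offset with nominal parameters) Under Assumption 1, the controller with the nominal continuation has offset at most $C\min\{\Delta,N_r^{-1/(p-1)}\}$.*

Proof. Take $V=T^{n-1}H^0_t$. The input $h(x)$ attains $(TV)(x)$, so it suffices to bound $TV-V$. Lipschitz continuity and nominal descent give

$$TH^0_t\le H^0_{t+1}+L\Delta\le H_t^0+L\Delta.$$

Applying $T^{n-1}$ yields $TV-V\le L\Delta$, which suffices for $n=1$. For $n\ge2$, Lemma 1 applied to $TH_t^0$ and $H_t^0$ also gives $TV-V\le\eta(n-1)$. ■

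## 4. Lower bounds

Throughout this section $N>N_r$, $\delta=\Delta/2$ and $\mathbb D=[-\delta,\delta]$. The tree uses $\mathbb M=\{-\delta,0,\delta\}$ with equal probabilities. Stage indices are written in parentheses, and the terminal cost is treated as stage $N$ with zero input.

### 4.1. A transport line

Both examples consist of a line of cells $0,\dots,m$, where $m=n-1$, followed by an end unit with state $\xi$. Cell $i$ has holdup $q_i$, and $S=\sum_iq_i$. The input $y_0$ recycles material in cell $0$. For $1\le i\le m$, the input $y_i$ moves material from cell $i-1$ to cell $i$. Thus

$$q_i(l+1)=y_i(l),\qquad i=0,\dots,m.$$

The flow from cell $m$ to the end unit is denoted by $y_{m+1}$. Soft constraints require each cell to pass on its holdup. Their slacks are

$$r_0=\max\{0,q_0-y_0-y_1\},\qquad r_i=\max\{0,q_i-y_{i+1}\}\quad(1\le i\le m).$$

One may regard $r_i$ as discarded material. With $z=(q,\xi)$, the costs are

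$$\varphi(z)=S^p+q_0+\sum_j|\xi_j|^p,\qquad \ell=\varphi+6\cdot(\text{sum of all slacks}),\qquad\psi=\ell(\cdot,0). \tag{7}$$

In the linear part of the cost, waiting in cell $0$ has unit price one and discarding has unit price six.

We use the $1$-norm and $\mathcal X=\{z:q\ge0,\ |z|\le2\}$. For both end units below, $f$ maps into $\mathcal X$, is independent of $z$, is $1$-Lipschitz in $d$, and vanishes at zero input. The zero input therefore verifies Assumption 2. The contraction criterion with $\theta=0$ verifies Assumption 1 with

$$L=p2^{p-1}+7,\qquad\mu=4^{1-p}. \tag{8}$$

These constants do not depend on $N$, $N_r$ or $\Delta$. Both problems are convex, and for $p=2$ they are quadratic programs.

Let $x_w$ be the state with $q_0=w$ and all other components zero. Assume

$$0<w\le(2pn)^{-1/(p-1)},\qquad\text{so that}\quad\kappa:=pnw^{p-1}\le\tfrac12. \tag{9}$$

For any feasible plan of (2) from $x_w$, define

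$$a=w-y_0(0),\qquad Y=\mathbb E\,y_{m+1}(n-1),$$

$$R'=\sum_{l=1}^{n-1}\sum_{i<l}\mathbb E\,r_i(l),\qquad R''=\sum_{l=0}^{n-1}\mathbb E\,r_l(l),$$

$$Z=pw^{p-1}\sum_{i=1}^my_i(0)+\mathbb E\sum_j|\xi_j(1)|^p.$$

Put $b=\mathbb E\,y_0(1)$ if $n\ge2$, and $b=0$ if $n=1$. All these quantities except $a$ are nonnegative. The number $a$ measures the material that does not wait at the first stage. The sums $R'$ and $R''$ involve different slacks.

**Lemma 3.** *Under (9), every feasible plan from $x_w$ satisfies*

$$\mathbb E\,S(l)\ge w-a-R'\quad(1\le l\le n),\qquad \mathbb E\,q_m(n)\ge w-a-b-R',\qquad Y+R''\ge\max\{a,0\}. \tag{10}$$

*Moreover, $J_{\rm line}:=\mathbb E\sum_{l=0}^n\varphi(z(l))+6(R'+R'')$ satisfies*

$$J_{\rm line}\ge(n+1)w^p+2w-(1+\kappa)a+b+(6-\kappa)R'+6R''+Z. \tag{11}$$

Proof. Let $P(l)=\sum_{i<l}q_i(l)$. Then $P(1)=w-a$, and

$$P(l+1)\ge P(l)-\sum_{i<l}r_i(l),\qquad1\le l<n.$$

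Since $S(l)\ge P(l)$, the first inequality in (10) follows.

For the second, follow the holdups $q_0(1),q_1(2),\dots,q_m(n)$. The step from $q_{l-1}(l)$ to $q_l(l+1)$ loses at most $r_{l-1}(l)$, together with $y_0(1)$ when $l=1$.

For the third, add the inequalities $y_1(0)\ge a-r_0(0)$ and $y_{l+1}(l)\ge y_l(l-1)-r_l(l)$ for $1\le l\le m$.

Stage $0$ contributes $w^p+w$ to $J_{\rm line}$. The terms $q_0(l)$ with $1\le l\le n$ contribute at least $w-a+b$. For these stages, use $S^p\ge w^p+pw^{p-1}(S-w)$ and (10). At stage $1$, keep the exact value $S(1)=w-a+\sum_{i=1}^my_i(0)$ and the cost of $\xi(1)$, which supplies $Z$. Summing gives (11). ■

### 4.2. Lower bound for frozen parameters

The first end unit has two tanks $\xi_+$ and $\xi_-$:

$$\xi_+(l+1)=y_++y'_+-d\,s_+,\qquad \xi_-(l+1)=y_-+y_-'+d\,s_-, \tag{12}$$

where the right sides are evaluated at stage $l$. The exit flow is split as $y_{m+1}=y_++y_-$. The input $y'_\pm$ is the amount retained in tank $\pm$, and its slack is $r_\pm=\max\{0,\xi_\pm-y'_\pm\}$. The set $\mathbb U$ is defined by nonnegativity of all inputs and

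$$\sum_{i=0}^my_i+y_++y_-+y_+'+y_-'\le1,\qquad s_++s_-\le1.$$

When $d=\pm\delta$, tank $\pm$ can be drained for free at rate $\delta$. Material that leaves cell $0$ at once must be assigned to a tank just before the frozen value is revealed. Material that waits one step is assigned just afterwards.

**Theorem 3.** *(Sharpness for frozen parameters) For the plant with end unit (12) and the frozen continuation, let*

$$0<w\le\min\{t\delta,\ \delta^{1/p},\ (2pn)^{-1/(p-1)}\}. \tag{13}$$

*The unique optimal first input at $x_w$ has $y_0=w$ and all other components zero. Hence $x_w$ is a spurious equilibrium with stage cost $w+w^p$, and the offset is at least $\varepsilon/4$, with $\varepsilon$ as in (6).*

Proof. Put

$$w_j=\max\{0,w-j\delta\},\qquad\Gamma=\sum_{j=1}^tw_j^p,\qquad\gamma=\sum_{j=1}^tpw_j^{p-1}.$$

By (13), $w_t=0$ and

$$\gamma\le\frac1\delta\int_0^wp\sigma^{p-1}\,d\sigma=\frac{w^p}{\delta}\le1.$$

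*A reference plan.* Recycle all material at stage $0$ and then move it forward, so that $q_m(n)=w$. If the frozen value is zero, discard it at stage $n$. Otherwise send it to the tank that can be drained, and drain at full rate until that tank is empty. The expected cost is

$$J^*=(n+1)w^p+4w+\tfrac23\Gamma.$$

*The tail of an arbitrary plan.* In each scenario, let $J_{\rm tail}$ consist of $\varphi$ at stages $n+1,\dots,N$ and all penalties at stages $n,\dots,N$. The total expected cost satisfies $J\ge J_{\rm line}+\mathbb E\,J_{\rm tail}$.

Suppose the frozen value is zero. At each step, the total content falls by at most the sum of the slacks. The slacks at stage $N$ cover all remaining content. Therefore

$$J_{\rm tail}\ge6\big(S(n)+\xi_+(n)+\xi_-(n)\big). \tag{14}$$

Suppose the frozen value is $+\delta$. Define

$$B=r_m(n)+y_-(n)+\mathbf 1_{\{m=0\}}\,y_0(n)+\sum_{l=n}^Nr_+(l)\ge0.$$

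The dynamics and the definitions of the slacks give

$$\xi_+(n+j)\ge q_m(n)+\xi_+(n)-B-j\delta,\qquad1\le j\le t.$$

Tank $-$ cannot be drained, so $\sum_{l=n}^Nr_-(l)\ge\xi_-(n)+y_-(n)$. If $m=0$, the recycle $y_0(n)$ is charged through $q_0(n+1)$. Hence

$$J_{\rm tail}\ge6\xi_-(n)+B+\sum_{j=1}^t|\xi_+(n+j)|^p.$$

Bound the $j$th summand below by the tangent of $|\cdot|^p$ at $w_j$. This tangent is zero when $w_j=0$. The resulting coefficient of $B$ is $1-\gamma\ge0$, so

$$J_{\rm tail}\ge\Gamma+\gamma\big(q_m(n)+\xi_+(n)-w\big)+6\xi_-(n). \tag{15}$$

For the frozen value $-\delta$, the same bound holds with the tanks exchanged.

*The last branching stage.* Fix a node at stage $n-1$ and put $A_\pm=y_\pm+y'_\pm$ there. Its three children have the same $q(n)$, and $\xi_\pm(n)=A_\pm\mp d\,s_\pm$. The average of their three bounds is

$$\tfrac23\Gamma+2S(n)+\tfrac{2\gamma}3\big(q_m(n)-w\big)+\big(4+\tfrac\gamma3\big)(A_++A_-)+\tfrac{6-\gamma}3\,\delta(s_++s_-).$$

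The last term is nonnegative, and $A_++A_-\ge y_{m+1}$. Taking expectations and using (10) and (11) gives

$$J-J^*\ge-\lambda a+(7-\lambda)R'+\big(1-\tfrac{2\gamma}3\big)b+6R''+\big(4+\tfrac\gamma3\big)Y+Z,$$

where $\lambda=3+\kappa+2\gamma/3$. The coefficients of $R'$ and $b$ are positive. By (10), the terms in $R''$ and $Y$ sum to at least $(4+\gamma/3)\max\{a,0\}$. Also

$$4+\gamma/3-\lambda=1-\kappa-\gamma/3\ge\tfrac16.$$

Consequently

$$J-J^*\ge|a|/6+Z.$$

*The first input.* Every optimal plan has $a=0$ and $Z=0$. Thus $y_0(0)=w$, $y_i(0)=0$ for $1\le i\le m$, and $\xi(1)=0$ for all three values of $d$. By (12), all remaining inputs at stage $0$ vanish. The next state is $x_w$ for every $d\in\mathbb D$.

Finally, $(2p)^{1/(p-1)}\le4$ for $p\ge2$, so the right side of (13) is at least $\varepsilon/4$. ■

For the constants (8), the bound $C\varepsilon$ of Theorem 1 is therefore sharp for all $N_r<N$. Its first bound is sharp when $N\ge2N_r$. The construction also determines how far a spurious equilibrium can lie from the setpoint.

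**Corollary 1.** *Under Assumptions 1 and 2, every spurious equilibrium of the frozen controller satisfies $|\bar x|\le C\varepsilon^{1/p}$. For every $N_r<N$ and $0<\Delta\le1$, there is a nonconvex problem satisfying both assumptions with the constants (8) that has a spurious equilibrium with $|\bar x|\ge(\varepsilon/4)^{1/p}$.*

Proof. The upper bound follows from $\mu|\bar x|^p\le\ell(\bar x,h(\bar x))\le C\varepsilon$.

For the lower bound, add to the preceding plant an input $\nu\in[0,1]$ and a state $\zeta\in[0,1]$ with $\zeta(l+1)=\nu(l)$. Replace the linear term $q_0$ in (7) by $|\zeta|^p$, and add the soft constraint $y_0\le\nu^p$. The verification of the assumptions is unchanged.

For fixed $y_0$, the function $6\max\{0,y_0-\nu^p\}+\nu^p$ has minimum $y_0$, attained only at $\nu=y_0^{1/p}$. Eliminating $\nu$ thus recovers the problem of Theorem 3, up to a constant at stage $0$. The state with $q_0=w$, $\zeta=w^{1/p}$ and all other components zero is a spurious equilibrium. ■

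For $p=2$, a fixed robust horizon and a long prediction horizon, this distance is of order $\Delta^{1/4}$.

### 4.3. Lower bound for every continuation

The second end unit rewards advance knowledge of $d$, whatever its value. It has one state and two inputs, $s\in[0,1]$ and $s'\in[-\frac12,\frac12]$:

$$y_{m+1}=\delta s,\qquad\xi(l+1)=d\,s-s'. \tag{16}$$

The soft constraints $\xi\le0$ and $-\xi\le0$ contribute the penalty $6|\xi|$. The flows $y_0,\dots,y_m$ are nonnegative and sum to at most one. Removing material disturbs $\xi$, unless $d$ is known in advance and cancelled by $s'$.

**Theorem 4.** *(No continuation has a better order) For the plant with end unit (16), take any continuation with values in $\mathbb D$. It may depend on the scenario, the current state and the past. If*

$$0<w\le\min\{\delta,\ (2pn)^{-1/(p-1)}\},$$

*then $x_w$ is a spurious equilibrium with stage cost $w+w^p$. The offset is therefore at least $\frac14\min\{\Delta,N_r^{-1/(p-1)}\}$.*

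Proof. Recycle once and move the material forward, so that $q_m(n)=w$. The tree does not branch at stage $n$. Each scenario can therefore use $s=w/\delta$ and $s'=d_n^cs$, which takes the state to zero without penalty. This plan costs $J^*=(n+1)w^p+2w$.

For an arbitrary plan, the expected penalty on $\xi(n)$ at a node of stage $n-1$ is at least

$$2\big(|\delta s-s'|+|-\delta s-s'|\big)\ge4\delta s.$$

Hence $J\ge J_{\rm line}+4Y$, and Lemma 3 gives

$$J-J^*\ge-(1+\kappa)a+4\max\{a,0\}+Z\ge|a|+Z.$$

Every optimal plan has $a=Z=0$. Since $\xi(1)=0$ for all three values of $d$, we have $s(0)=s'(0)=0$. The only nonzero component of the first input is $y_0=w$, so the state remains at $x_w$. ■

Theorem 2 is thus sharp, and the nominal continuation is optimal in order among all continuations. For $p=2$, a truncated tree can guarantee an offset $c_d<\Delta/2$ over this class only if $N_r\ge1/(4c_d)$. It then has at least $3^{1/(4c_d)}$ scenarios.

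## 5. Case study

The plants in Section 4 grow with $N_r$. The three scales in (6) also appear in the steady-state error of one fixed scalar plant:

$$x_{k+1}=y_k+d_ks_k,\qquad y_k,s_k\in[-1,1],\qquad\ell=x^2+|y-x|,\qquad\psi=x^2+|x|. \tag{17}$$

This is an integrator with a priced correction $y-x$ and a free input $s$ whose gain has uncertain sign. We use the three-point uncertainty of Section 4. Assumptions 1 and 2 hold on $\mathcal X=[-2,2]$ with $p=2$, $\mu=1$ and $L=5$.

**Proposition 1.** *Let $\hat w$ be the positive root of*

$$3N_rw+2\sum_{j\ge1}\max\{0,w-j\delta\}=1,$$

*and put $w^*=\min\{(N-N_r)\delta,\hat w\}$. With the frozen continuation, the closed loop of (17) is*

$$x_{k+1}=\operatorname{sign}(x_k)\min\{|x_k|,w^*\}$$

*for every realization of the uncertainty.*

Proof. Put $\Gamma(a)=\sum_{j\ge1}\max\{0,a-j\delta\}^2$. We first show that

$$H_t^0(z)=z^2+|z|,\qquad H_t^{\pm\delta}(z)=z^2+G(|z|),\qquad G(w)=\min_{0\le a\le\min\{w,t\delta\}}\big[w-a+\Gamma(a)\big].$$

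Let $P$ be the sum of the absolute-value costs of a plan, including the terminal one. If $d=0$, then $P\ge|z|$, and an immediate move to zero attains the stated value.

If $d=\pm\delta$, put $a=\max\{0,|z|-P\}$. Then $a\le t\delta$ and $|z_j|\ge a-j\delta$, which gives the lower bound. It is attained by correcting to magnitude $a$ at once and then using $s$ at full rate until zero is reached. The minimizing $a$ satisfies $\Gamma'(a)\le1$, so $a\le\delta+\frac12\le1$ and this plan is feasible.

The tail costs are strictly convex, and $H_t^{\delta}=H_t^{-\delta}$. By Jensen's inequality and backward induction, $s=0$ at every branching stage. It remains to minimize

$$\sum_{l=1}^n\big(z_l^2+|z_l-z_{l-1}|\big)+\tfrac13|z_n|+\tfrac23G(|z_n|),\qquad z_0=x.$$

By symmetry take $x\ge0$, and let $w=\min_{0\le l\le n}|z_l|$. Since $G$ is nondecreasing, the cost is at least

$$x+nw^2+\tfrac23\big(G(w)-w\big),$$

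with equality exactly when $z_1=\dots=z_n=w$. We therefore minimize $nw^2+\frac23(\Gamma(a)-a)$ over $0\le a\le w\le x$ and $a\le t\delta$. The unique solution is $w=a=\min\{x,t\delta,\hat w\}$. It is feasible because $\hat w\le1/3$. ■

Every initial state with $|x_0|\ge w^*$ thus stops at distance $w^*$ from the setpoint. Table 1 evaluates this distance for $N=40$, the prediction horizon of the reactor study in [13].

Table 1: Steady-state error $w^*$ for plant (17) with $N=40$.

| $\delta$ | $N_r=1$ | $N_r=2$ | $N_r=3$ | $N_r=10$ | $N_r=39$ | $N_r=40$ |
|---|---|---|---|---|---|---|
| 0.1 | 0.229 | 0.150 | 0.109 | 0.0333 | 0.00855 | 0 |
| 0.01 | 0.0905 | 0.0780 | 0.0676 | 0.0311 | 0.00855 | 0 |
| 0.001 | 0.0306 | 0.0292 | 0.0279 | 0.0203 | 0.00100 | 0 |

The error is positive for every $\delta>0$ and every $N_r<N$. For fixed $N_r$ it increases with $N$ until it reaches $\hat w$. Since $(w-\delta)^2/\delta\le\Gamma'(w)\le w^2/\delta$ for $w\ge\delta$, we have $\hat w/\sqrt\delta\to1$ as $\delta\to0$.

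Standard NMPC chooses $y=0$. For $|x|\ge w^*$, its first input therefore differs from the multistage input by at least $w^*$. The Lipschitz constant that relates the two solutions in [13, Eq. (40)] cannot be independent of $N$. In particular, no approximation, including samNMPC, can be within $O(\Delta)$ of both solutions uniformly in $N$.

## 6. Conclusion

Under the assumptions of Section 3.1, and for $N\ge2N_r$, freezing the parameters after the robust horizon gives a worst-case offset of order $\min\{N\Delta,\Delta^{1/p},N_r^{-1/(p-1)}\}$. The nominal continuation reduces this to $\min\{\Delta,N_r^{-1/(p-1)}\}$ at the same problem size. No other continuation without branching improves that order.

These are worst-case statements. The examples have costs with a kink at the setpoint, and smooth problems can behave much better [7, 10]. For nonconvex problems, the inequality (4) for arbitrary realizations has an additional term $L\Delta$, which we have not shown to be necessary in all regimes. The offset bounds concern the multistage problem that samNMPC approximates, and do not cover its pruning and sensitivity steps. Extending them to those steps, and finding the sharp dependence of $c_d$ on $N_r$ in a fixed state dimension, are left for future work.
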